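# Off-Policy Confidence Interval Estimation with Unmeasured Confounders and Unmeasured Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Front-door adjustment identifies a policy's value in a confounded Markov decision process when the mediator is recorded. This paper shows that the value can be identified from states, actions and rewards alone. Suppose the hidden mediator has $k$ levels, the hidden confounder has $\ell\ne k$ levels, and their combinations induce linearly independent laws of the reward and next state. We prove that the value is identified at almost every model if and only if there are at least $(k+1)(\ell+1)$ actions. When $k=\ell$, the same holds up to an exchange of the two hidden variables. Two actions suffice when enough states share their dynamics. We then allow several hidden mediators that may themselves be confounded. We give a necessary and sufficient graphical condition for the data to determine the value up to finitely many candidates. Finally, we construct an efficient estimator and valid confidence intervals for the single-mediator model.

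*Keywords:* Off-Policy Evaluation; Front-Door Adjustment; Hidden Mediators; Generic Identification; Segre Variety.

## 1 Introduction

Off-policy evaluation (OPE) asks how much reward a target policy would collect, using trajectories generated by another policy. Efficient infinite-horizon estimators are available when the recorded state accounts for all confounding (Kallus and Uehara, 2022). Shi et al. (2024) removed this requirement by extending the front-door adjustment of Pearl (1995) to Markov decision processes. If the action works through a mediator that the confounder does not affect, they identify the policy's value and give an efficient confidence interval (CI). Their method needs the mediator to be recorded, and they leave partially observed mediators as an open problem.

An analyst may know that a mediator exists and still have no record of it. Take the ride-hailing application of Shi et al., with a menu of many offers. An offer changes a customer's behavior only through what the customer makes of it, for instance whether it is ignored, noticed or saved for later. The platform does not log this response. Nor does it log the weather and local events that led its staff to choose the offer. The weather may even affect the response directly, in which case the front-door criterion itself fails.

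Existing remedies supply further measurements. In OPE, these are proxies of the confounder (Tennenholtz et al., 2020; Bennett and Kallus, 2024) or instruments (Xu et al., 2023). Without them, one obtains bounds (Kallus and Zhou, 2020) or takes a latent variable model as given (Bennett et al., 2021). The closest work is the hidden front-door criterion of Ghassami et al. (2021), which uses two proxies of the mediator; see Ghassami et al. (2023) for related bounds. Guo et al. (2026) allow a confounded mediator, but observe it together with proxies of the confounder.

This paper uses no auxiliary measurement. In exchange, the hidden variables take finitely many values. We make three contributions.

First, we find the exact number of actions at which a completely hidden front door identifies the value (Theorem 1). Under a checkable rank condition, we also give an explicit formula and recover the numbers of hidden levels (Theorem 2).

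Second, we characterize the graphs of hidden mediators and confounders for which the data determine the value up to finitely many candidates (Theorem 3). For example, two parallel hidden mediators give point identification even when the confounder affects both. With an unrestricted confounder, this effect is not identified even if both mediators are observed (cf. Tian and Pearl, 2002).

Third, we give an efficient estimator, a specification test and two CIs (Theorems 4 and 5).

Several earlier ideas are related. Nonlinear independent component analysis exploits conditional independence of latent variables given an auxiliary variable (Hyvärinen et al., 2019; Khemakhem et al., 2020), and Zhang et al. (2024) extend it to latent graphs. There the observations are an invertible function of continuous latent variables, up to additive noise. Here the channel is an unknown stochastic matrix. Standard results for discrete latent variables use several conditionally independent measurements (Allman et al., 2009), which we do not have. Janzing et al. (2011) detect hidden causes from the position of conditional laws in the simplex. Hoyer et al. (2008) obtain finite ambiguities of causal effects in linear non-Gaussian models. Geometrically, Theorem 1 is a version of the rank-one preserver theorem of Marcus and Moyls (1959) for finitely many test points. For $k=2$, its count $3(\ell+1)$ appears in the interpolation theorem of Landesman (2016, Proposition 3.11). Theorem 3 uses the Lie algebra of symmetries of a model, a tool applied to other statistical questions by Maraj and Pal (2023).

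Section 2 sets up the model. Section 3 contains the identification results and the procedure, and Section 4 its guarantees. Section 5 gives an example and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Data Generating Process

The state $S_t$, action $A_t$ and reward $R_t$ take values in finite sets $\mathcal S$, $\mathcal A$ and $\mathcal R$, with $|\mathcal A|,|\mathcal R|\ge2$. The outcome of a step is $Y_t=(R_t,S_{t+1})\in\mathcal Y=\mathcal R\times\mathcal S$. The mediator $M_t$ has $k\ge2$ levels and the confounder $U_t$ has $\ell\ge2$ levels. Neither is observed. We put $d=k\ell$.

**Assumption 1.** We have $S_0\sim\nu$. Given the past, the variables at time $t$ are drawn in the order
$$U_t\sim p_u(\cdot\mid S_t),\quad A_t\sim p_a(\cdot\mid S_t,U_t),\quad M_t\sim p_m(\cdot\mid S_t,A_t),\quad Y_t\sim p_y(\cdot\mid S_t,M_t,U_t).$$

These are the memoryless confounding and front-door conditions of Shi et al. (2024).

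We allow a known partition of $\mathcal S$ into *cells* such that $p_y$ depends on the state only through its cell $c$. Let $K_c$ be the $|\mathcal Y|\times d$ matrix with columns $p_y(\cdot\mid s,m,u)$ for $s\in c$. Let $n_c=|\mathcal A||c|$ be the number of state-action pairs in $c$, and let $n=\min_cn_c$. Cells with one state impose no restriction, and then $n=|\mathcal A|$.

**Assumption 2.** Each $K_c$ has rank $d$.

This is a completeness condition on the outcome. We assume $|\mathcal Y|\ge d$ throughout, so it holds for almost every $K_c$. It fails if the mediator or the confounder has no effect on the outcome.

Let $p_a^*(\cdot\mid s)$ be the law of $A_t$ given $S_t=s$. Let $\alpha_{s,a}\in\mathbb R^k$ and $\beta_{s,a}\in\mathbb R^\ell$ be the laws of $M_t$ and $U_t$ given $(S_t,A_t)=(s,a)$. By Bayes' rule, the model is parametrized by $\theta=(\nu,p_a^*,\alpha,\beta,K)$, which ranges over a product $\bar\Theta$ of closed simplices. Let $\Theta$ be the open subset on which all probabilities are positive and Assumption 2 holds.

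### 2.2 Problem Formulation

We observe $N$ independent trajectories $\{(S_t,A_t,Y_t)\}_{0\le t<T}$. Since $M_t$ and $U_t$ are independent given $(S_t,A_t)$, the law of $Y_t$ given $(S_t,A_t)=(s,a)$ is
$$P_{s,a}=K_c(\alpha_{s,a}\otimes\beta_{s,a}).\tag{1}$$
The law of the data is equivalent to $\vartheta(\theta)=(\nu,p_a^*,P)$. If the action is instead set to $a$ by intervention, the outcome has law
$$P^{do}_{s,a}=K_c(\alpha_{s,a}\otimes\bar\beta_s),\qquad \bar\beta_s=\sum_bp_a^*(b\mid s)\,\beta_{s,b}.\tag{2}$$

Fix a stationary policy $\pi(a\mid s)$ and a discount factor $0\le\gamma<1$. The target is
$$\eta^\pi(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi R_t=\nu^\top(I-\gamma P^\pi)^{-1}r^\pi,$$
where $P^\pi$ and $r^\pi$ are the transition matrix and mean reward under $\sum_a\pi(a\mid s)P^{do}_{s,a}$. Its identified set is
$$\mathcal I(\theta)=\{\eta^\pi(\theta'):\theta'\in\Theta,\ \vartheta(\theta')=\vartheta(\theta)\}.$$

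If $k\ne\ell$, we call $\eta^\pi$ *identified at* $\theta$ when $\mathcal I(\theta)$ is a single point. If $k=\ell$, exchanging $\alpha$ with $\beta$ in a cell and permuting the columns of $K_c$ leaves (1) unchanged. In that case, we call $\eta^\pi$ identified when $\mathcal I(\theta)$ contains only the values obtained from $\theta$ by such exchanges.

## 3 Off-Policy Confidence Interval Estimation

### 3.1 The Challenge with Unmeasured Mediators

A change of action moves $\alpha$ and $\beta$ together in (1), while (2) requires moving $\alpha$ alone. We cannot separate them by first recovering $\theta$. Indeed, let $G_1$ and $G_2$ be close to the identity, with columns summing to one. Replacing $(\alpha,\beta,K_c)$ by $(G_1\alpha,G_2\beta,K_c(G_1\otimes G_2)^{-1})$ changes the hidden laws and preserves (1).

The information lies in the shape of the set of observed laws. If $k=\ell=2$, then
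$$P_{s,a}=v_0+\lambda_av_1+\tau_av_2+\lambda_a\tau_av_3,$$
where $\lambda_a$ and $\tau_a$ are the conditional means of the mediator and the confounder, and the vectors $v_j$ are unknown. These points lie on a saddle surface, and nine generic points determine it. The surface carries two families of lines. Only the mediator's law changes along one family, and only the confounder's law along the other. The laws in (2) are reached by moving along these lines.

### 3.2 Identification of $\eta^\pi$

**Theorem 1 (Exact threshold).** *Let $\pi$ be any stationary policy.*

*(i) If $n\ge(k+1)(\ell+1)$, there is a polynomial $\Delta(\alpha,\beta)$, not identically zero on $\Theta$, such that $\eta^\pi$ is identified at every $\theta\in\Theta$ with $\Delta\ne0$.*

*(ii) If $n<(k+1)(\ell+1)$, there is a nonempty open subset of $\Theta$ on which $\eta^\pi$ is not identified.*

Four comments are in order. First, $\Delta$ does not depend on $\pi$. The whole kernel (2) is identified, and with it the optimal policy.

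Second, counting parameters does not give the threshold. When $n=(k+1)(\ell+1)-1$, the proof shows that $\mathcal I(\theta)$ is already finite almost everywhere. Part (ii) shows that it contains a false value on an open set.

Third, binary actions are covered through larger cells. Suppose a component of the state, such as a competing promotion on the current order, has no direct effect on the outcome. It may affect the action and the mediator, and it may be associated with the confounder. It is thus neither an instrument nor a negative control. For $(k,\ell)=(3,2)$, six levels of this component suffice.

Fourth, part (i) holds for every $K_c$ of full rank, on any finite outcome space. A censored or noisy reading of the mediator can therefore be appended to $Y_t$, with no model for its error. If the reading is known to be informative about $M_t$ and not to depend directly on $U_t$, it also rules out the exchange when $k=\ell$.

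### 3.3 An Explicit Adjustment Formula

Fix a cell and index its state-action pairs by $i$. The following condition replaces the unspecified polynomial $\Delta$.

**Assumption 3.** No nonzero form that is quadratic in $\alpha$ and quadratic in $\beta$ vanishes at all the pairs $(\alpha_i,\beta_i)$.

Equivalently, the observable vectors $P_i\otimes P_i$ span a space of dimension $\binom{k+1}2\binom{\ell+1}2$. This holds almost everywhere once $n_c$ reaches that number.

Let $W$ be the span of the $P_i$. Let $\mathcal B$ be the space of symmetric bilinear forms $B$ on $W$ with $B(P_i,P_i)=0$ for all $i$. Both are computed from the observed law by linear algebra. Write $P_{ij}=K_c(\alpha_i\otimes\beta_j)$.

**Theorem 2 (Adjustment formula).** *Let $\theta\in\Theta$ satisfy Assumption 3 in the cell.*

*(i) If $\alpha_i\ne\alpha_j$ and $\beta_i\ne\beta_j$, the system*
$$B(P,P_i)=B(P,P_j)=B(P,P)=0\quad(B\in\mathcal B),\qquad 1^\top P=1,\tag{3}$$
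*has exactly two solutions $P\in W$, namely $P_{ij}$ and $P_{ji}$.*

*(ii) Take any model of the form in Assumption 1, with arbitrary finite numbers of hidden levels, outcome matrices of full column rank, and the same observed law. Throughout the cell, its interventional law at $(s,a)$ is given by one of*
$$\sum_bp_a^*(b\mid s)P_{(s,a),(s,b)},\qquad \sum_bp_a^*(b\mid s)P_{(s,b),(s,a)},\qquad P_{s,a},\qquad\sum_bp_a^*(b\mid s)P_{s,b}.$$

The four candidates are the truth, its exchange, no confounding and no effect. No further explanation appears, however many hidden levels are allowed.

When the $\alpha_i$ are distinct and the $\beta_i$ are distinct, the solutions of (3) are easy to label. Fix $i$ and collect the solutions over all $j\ne i$. The relation "$B(P,P')=0$ for all $B\in\mathcal B$" splits them into the classes $\{P_{ij}\}_j$ and $\{P_{ji}\}_j$; see Appendix A.3. Together with $P_i$, these span spaces of dimensions $\ell$ and $k$. The analyst then needs to know only which hidden variable has more levels.

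### 3.4 Confounded Mediators

We now drop the front-door condition. Let $U_t$ be a vector of finite-valued confounders indexed by a nonempty set $\mathsf U$, with an arbitrary joint law given $(S_t,A_t)$. Let $M_t$ be a vector of finite-valued mediators indexed by $1,\dots,q$. Each hidden variable has at least two levels.

Mediator $j$ depends on $(S_t,A_t)$ and on a known set of hidden parents $pa(j)\subseteq\mathsf U\cup\{1,\dots,j-1\}$. Its family is $F_j=pa(j)\cup\{j\}$. Given a state-action pair, the hidden vector $h=(m,u)$ has law
$$x(m,u)=\beta(u)\prod_{j=1}^q\alpha_j(m_j\mid h_{pa(j)}),\tag{4}$$
where $\beta$ and the tables $\alpha_j$ vary freely with the pair.

Let $d$ now be the number of values of $h$. The observed law is $K_cx$, and an intervention replaces $\beta$ by $\bar\beta_s$ in (4). Assumption 2, $\Theta$ and $\mathcal I(\theta)$ keep their meanings. Below, "child" always refers to a mediator.

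**Definition.** A mediator $j$ *covers* a confounder $z$ if $F_j\supseteq\mathsf U$ and $F_j\supseteq F_i$ for every child $i<j$ of $z$. A confounder $z$ with at least one child is an *obstruction* if either

- (O1) every child of $z$ covers $z$; or
- (O2) $z$ has a child $v$ such that $v$, every child of $v$, and every child of $z$ after $v$ all cover $z$.

**Theorem 3 (Graphical criterion).** *Let $\pi$ be any stationary policy.*

*(i) If there is no obstruction and $n>d(d-1)$, then $\mathcal I(\theta)$ is finite for almost every $\theta\in\Theta$.*

*(ii) If there is an obstruction, then for every $n$ and almost every $\theta\in\Theta$, the set $\mathcal I(\theta)$ contains an interval of positive length.*

*(iii) In case (i), suppose that no mediator is a parent of another, and that no mediator has exactly as many levels as the childless confounders have jointly. Then $\mathcal I(\theta)$ is a single point for almost every $\theta$.*

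The criterion depends on the graph alone. It holds whenever each mediator is free of at least one confounder, which is much weaker than the front-door requirement. With a single confounder, one confounded mediator creates an obstruction. Two parallel confounded mediators do not, and (iii) applies to them. An edge from the first to the second restores the obstruction.

### 3.5 The Proposed Procedure

We return to the model of Section 2. The vector $\vartheta$ consists of blocks $\nu$, $p_a^*(\cdot\mid s)$ and $P_{s,a}$. Let $\widehat\vartheta$ hold the corresponding empirical frequencies. Let $\widehat\Omega$ be the diagonal matrix with blocks $\widehat e\,\mathrm{diag}(\widehat p)^{-1}$. Here $\widehat p$ is a block of $\widehat\vartheta$, with zeros replaced by $1/N$, and $\widehat e$ is the average number of draws from that block per trajectory.

1. Choose $\widehat\theta\in\bar\Theta$ to minimize $\chi^2(\theta)=N\{\widehat\vartheta-\vartheta(\theta)\}^\top\widehat\Omega\{\widehat\vartheta-\vartheta(\theta)\}$.
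2. Put $\widehat\eta=\eta^\pi(\widehat\theta)$ and $\widehat\sigma^2=(\nabla\eta^\pi)^\top(J^\top\widehat\Omega J)^+\nabla\eta^\pi$. Here $J$ is the Jacobian of $\vartheta$, derivatives are taken at $\widehat\theta$ in free coordinates, and $+$ denotes the Moore–Penrose inverse.
3. At level $1-\delta$, report the Wald interval $\widehat\eta\pm z_{\delta/2}\widehat\sigma/\sqrt N$.

A second interval protects against weak identification. Let $\widehat\mu$ list the empirical frequencies of $S_0$ and of the $NT$ triples $(S_t,A_t,Y_t)$. Let $D$ be its length and $\mu(\theta)$ its expectation. The *projection interval* is the smallest interval containing
$$\Big\{\eta^\pi(\theta):\theta\in\bar\Theta,\ \|\widehat\mu-\mu(\theta)\|_\infty\le\sqrt{\log(2D/\delta)/(2N)}\Big\}.$$

## 4 Statistical Guarantees

Throughout this section $T$ is fixed and $\theta_0$ is the true parameter.

**Theorem 4 (Efficiency).** *Suppose $k\ne\ell$, $n\ge(k+1)(\ell+1)$, $\theta_0\in\Theta$ and $\Delta\ne0$ at $\theta_0$. As $N\to\infty$,*
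$$\sqrt N\{\widehat\eta-\eta^\pi(\theta_0)\}\to_d\mathcal N(0,\sigma_T^2),$$
*where $\sigma_T^2$ is the efficiency bound, and $\widehat\sigma^2\to_p\sigma_T^2$. Moreover, $\chi^2(\widehat\theta)$ is asymptotically chi-squared, with degrees of freedom*
$$\sum_c\big\{(n_c-d)(|\mathcal Y|-d)+(n_c-k\ell-k-\ell)(k-1)(\ell-1)\big\}.$$

In each summand, the first term counts the restrictions from the number of hidden levels. The second counts those from the front-door structure. It is positive, so this structure can be tested although the mediator is never seen.

**Theorem 5 (Validity).** *The projection interval has coverage at least $1-\delta$ for all $N$, all $n$ and all $\theta_0\in\bar\Theta$. Under the conditions of Theorem 4, its length is $O_p(N^{-1/2})$. If also $\sigma_T>0$, the coverage of the Wald interval tends to $1-\delta$.*

## 5 A Toy Example

Familiar models satisfy Assumption 3. Let the actions be real doses, and suppose that in a given state
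$$\alpha_a(m)\propto\exp(\kappa_m+\lambda_ma),\qquad\beta_a(u)\propto\exp(\kappa_u'+\tau_ua).$$
The second form arises, for instance, when the dose is binomial given the confounder. The analyst need not know either form.

After the normalizing constants are cleared, a form as in Assumption 3 becomes an exponential sum in $a$. Its exponents are $\lambda_m+\lambda_{m'}+\tau_u+\tau_{u'}$, for $m\le m'$ and $u\le u'$. By Rolle's theorem, a nonzero sum with $L$ distinct real exponents has at most $L-1$ real zeros. If these exponents are distinct, Assumption 3 therefore holds for *every* choice of $\binom{k+1}2\binom{\ell+1}2$ distinct doses.

For binary hidden variables, any nine doses will do. The two logistic slopes need only be nonzero, with an absolute ratio other than $1/2$, $1$ or $2$.

## 6 Discussion

A front door can identify a policy's value without being observed, and it need not be free of confounding. Some limits should be kept in view.

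First, Shi et al. (2024) and Ghassami et al. (2021) allow an arbitrary confounder. We require finitely many hidden levels, a full-rank outcome and enough state-action pairs. Second, the bound on $n$ in Theorem 3 is only sufficient. For graphs with edges among mediators, we have not listed the finitely many candidates. Third, the variance may be large near models that violate our conditions, and the projection interval is the safer choice there. Finally, the optimization problems in Section 3.5 are nonconvex, and we have not studied their numerical behavior.

## Appendix A. Technical Definitions and Proofs

### A.1 Notation and Four Lemmas

Let $E_k=\{\xi\in\mathbb C^k:1^\top\xi=1\}$. A matrix $G$ is *mass preserving* if $1^\top G=1^\top$. The invertible mass-preserving $d\times d$ complex matrices form an irreducible algebraic group $\mathbb G$ of dimension $d(d-1)$.

Except in Appendix A.4, put
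$$X=\{\alpha\otimes\beta:\alpha\in E_k,\ \beta\in E_\ell\}.$$
Taking marginals shows that $X$ is a closed subvariety of $E_d$ isomorphic to $E_k\times E_\ell$. Let $\mathbb H\subset\mathbb G$ be the closed irreducible subgroup of products $G_1\otimes G_2$ of mass-preserving matrices. Its Lie algebra is
$$\mathfrak h=\{Q_1\otimes I+I\otimes Q_2:1^\top Q_1=0,\ 1^\top Q_2=0\},$$
of dimension $k(k-1)+\ell(\ell-1)$. With $n^*=(k+1)(\ell+1)-1$, direct expansion gives
$$\dim\mathbb G-\dim\mathbb H=n^*(k-1)(\ell-1)=n^*(\dim E_d-\dim X).\tag{5}$$

"Generic" means outside a proper algebraic subset. We use the following standard facts (Shafarevich, 2013; Onishchik and Vinberg, 1990).

- Images of constructible sets under regular maps are constructible. A dense constructible subset of an irreducible variety contains a dense open set.
- For a dominant map of irreducible varieties, the generic fiber has dimension equal to the difference of their dimensions.
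- A complex linear algebraic group has finitely many components. Its identity component is normal and is generated by the exponentials of its Lie algebra.

**Lemma 1.** *Let $K$ and $K'$ be stochastic matrices with $d$ columns, with $K$ of rank $d$. Suppose the vectors $x_i$ span $\mathbb R^d$ and $K'x_i'=Kx_i$ for all $i$. Then $K=K'G$ and $x_i'=Gx_i$ for a real $G\in\mathbb G$.*

*Proof.* The column space of $K'$ contains that of $K$. So $K'$ has rank $d$, and $K=K'G$ with $G$ invertible. Injectivity of $K'$ gives $x_i'=Gx_i$. Finally, $1^\top G=1^\top K'G=1^\top K=1^\top$. ∎

The next lemma is an affine form of the Marcus–Moyls theorem.

**Lemma 2.** *Suppose a linear map $G$ sends every $\xi_1\otimes\dots\otimes\xi_r$ with $\xi_i\in E_{k_i}$ to a product $f_1\otimes\dots\otimes f_r$ with $f_j\in E_{k_j'}$. Then each $\xi_i$ enters at most one $f_j$. If $G$ is bijective and all $k_i,k_j'\ge2$, then, after a permutation of the output factors, $k_i'=k_i$ and $G$ is a tensor product of mass-preserving matrices.*

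*Proof.* Each $f_j$ is a marginal of $G(\xi_1\otimes\dots\otimes\xi_r)$, and so is $f_j\otimes f_{j'}$ for $j\ne j'$. They are therefore polynomials of degree at most one in the affine coordinates of $\xi_i$. Degrees add under multiplication, so $f_j$ and $f_{j'}$ cannot both depend on $\xi_i$.

If $G$ is onto, no $f_j$ is constant. Each $f_j$ then depends on exactly one $\xi_i$, through an affine map, which is the restriction of a mass-preserving matrix. The products span the domain, so $G$ is the tensor product of these matrices. It is bijective only if every factor is. ∎

Call $(x_1,\dots,x_{n^*})\in X^{n^*}$ *regular* if every matrix $Q$ with $1^\top Q=0$ and $Qx_i\in T_{x_i}X$ for all $i$ belongs to $\mathfrak h$. Every element of $\mathfrak h$ satisfies these linear conditions. Regularity is thus a maximal-rank condition, and it is Zariski open.

**Lemma 3.** *Let $\mathbf a_0,\dots,\mathbf a_k\in E_k$, with any $k$ of them linearly independent. Let $\mathbf b_0,\dots,\mathbf b_\ell\in E_\ell$, with any $\ell$ of them linearly independent. Then the $n^*$ points $\mathbf a_i\otimes\mathbf b_j$ with $(i,j)\ne(0,0)$ are regular.*

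*Proof.* Consider the map $Q_1\mapsto(Q_1\mathbf a_i\bmod\mathbf a_i)_{i=0}^k$ from $k\times k$ matrices to $\bigoplus_i\mathbb C^k/\mathbb C\mathbf a_i$. A matrix with all the $\mathbf a_i$ as eigenvectors is scalar. Since $k^2-1=(k+1)(k-1)$, the map is onto. The space of $k\times k$ matrices therefore splits as
$$\mathbb CI\oplus V_0\oplus\dots\oplus V_k,$$
where $V_i$ is mapped isomorphically onto the $i$th summand. Split the $\ell\times\ell$ matrices likewise, as $\mathbb CI\oplus V_0'\oplus\dots\oplus V_\ell'$.

Let $Q$ satisfy the conditions in the definition of regularity. A tangent vector at $\mathbf a_i\otimes\mathbf b_j$ has zero image in $(\mathbb C^k/\mathbb C\mathbf a_i)\otimes(\mathbb C^\ell/\mathbb C\mathbf b_j)$. Hence the $V_i\otimes V_j'$ component of $Q$ vanishes for $(i,j)\ne(0,0)$, and
$$Q=Q_1\otimes I+I\otimes Q_2+C,\qquad C\in V_0\otimes V_0'.$$

The matrix $C$ is diagonal in the basis $\{\mathbf a_i\otimes\mathbf b_j\}_{i,j\ge1}$. Since $1^\top Q=0$, its diagonal entries are $-1^\top Q_1\mathbf a_i-1^\top Q_2\mathbf b_j$. Define $C_1\mathbf a_i=-(1^\top Q_1\mathbf a_i)\mathbf a_i$ for $i\ge1$, and define $C_2$ likewise. Then $Q=(Q_1+C_1)\otimes I+I\otimes(Q_2+C_2)\in\mathfrak h$. ∎

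For real vectors $w=(w_s)_{s\in\mathcal S}$ in $E_d$, let $\eta(\nu,K,w)$ be the value when the outcome at $s\in c$ has law $K_cw_s$. This is a rational function.

**Lemma 4.** *If $w_s\ne w_s'$ for some $s$, then $\eta(\nu,K,w)\ne\eta(\nu,K,w')$ for generic $(\nu,K)$. If a smooth curve $w(t)$ has $\dot w_s(0)\ne0$ for some $s$, then $\frac d{dt}\eta(\nu,K,w(t))|_{t=0}\ne0$ for generic $(\nu,K)$.*

*Proof.* By rationality, one example suffices. Let $\nu$ be the point mass at $s$, and let every column of every $K_c$ lead to the next state $s$. Then $\eta=\bar r^\top w_s/(1-\gamma)$. The vector $\bar r$ of mean rewards can be anywhere in $[\min\mathcal R,\max\mathcal R]^d$. ∎

### A.2 Proof of Theorem 1

Parts 1 and 2 prove (i), and Parts 3 and 4 prove (ii).

**Part 1: finitely many explanations of $n^*$ points.** Define
$$\Phi:\mathbb G\times X^{n^*}\to E_d^{n^*},\qquad\Phi(G,x)=(Gx_1,\dots,Gx_{n^*}).$$
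A tangent vector $(GQ,\dot x)$ is in the kernel of its differential if and only if $Qx_i=-\dot x_i$ for all $i$. At a regular $x$, the kernel thus has dimension $\dim\mathbb H$. By (5), $\Phi$ is a submersion there. Lemma 3 then shows that $\Phi$ is dominant.

The fibers of $\Phi$ over some dense open set $O$ therefore have dimension $\dim\mathbb H$. Since $\Phi$ is equivariant, we may take $O$ to be $\mathbb G$-invariant. The image of $\Phi$ meets $O$, so $O\cap X^{n^*}$ is nonempty.

For $x\in O\cap X^{n^*}$, the fiber over $x$ is isomorphic to
$$\{G\in\mathbb G:Gx_i\in X\text{ for all }i\le n^*\}.$$
This set is a union of cosets $\mathbb HG$. Each coset is closed and irreducible, and has the dimension of the whole set. Hence there are finitely many.

**Part 2: one more point.** Let $\mathcal E\subset X^{n^*+1}$ consist of the configurations for which some $G\in\mathbb G$ maps every point into $X$, although $GX\not\subseteq X$. This set is constructible.

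The set $X\cap G^{-1}X$ depends only on the coset $\mathbb HG$. By Part 1, the fiber of $\mathcal E$ over any $x\in O\cap X^{n^*}$ is a finite union of such sets, each a proper closed subset of $X$. So $\mathcal E$ contains no dense open set, and it lies in a proper algebraic subset.

We can therefore choose a nonzero polynomial $\Delta$ such that $\Delta\ne0$ implies the following for the points $x_i=\alpha_i\otimes\beta_i$ of each cell:

- they span $\mathbb R^d$;
- the first $n^*$ are regular;
- the first $n^*+1$ lie outside $\mathcal E$.

Positive probability vectors are Zariski dense, so $\Delta$ does not vanish identically on $\Theta$. Taking its squared modulus makes it real.

Let $\theta\in\Theta$ have $\Delta\ne0$, and let $\theta'\in\bar\Theta$ have the same observed law. In each cell, Lemma 1 gives $K_c=K_c'G$ and $x_i'=Gx_i$. Thus $GX\subseteq X$. By Lemma 2, $G=G_1\otimes G_2$, possibly after an exchange if $k=\ell$. Then $\alpha_i'=G_1\alpha_i$ and $\beta_j'=G_2\beta_j$, so
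$$K_c'(\alpha_i'\otimes\beta_j')=K_c(\alpha_i\otimes\beta_j)\qquad\text{for all }i,j.$$
By (2), the interventional kernels agree.

**Part 3: a second explanation of $n^*$ points.** Take a cell with $n_c\le n^*$ and a state $s$ in it. Choose an action $a$ with $\pi(a\mid s)>0$ and another action $b$.

Choose real bases $e_0,\dots,e_{k-1}$ and $f_0,\dots,f_{\ell-1}$ in which the sum of a vector's entries is its zeroth coordinate. In Lemma 3, take $\mathbf a_0=e_0+e_1$ and $\mathbf a_1=e_0+2e_1$. Take $\mathbf a_2,\dots,\mathbf a_k$ to be affinely independent, with zero $e_1$-coordinate and with barycenter $e_0$. Any $k$ of these vectors are independent. Choose the $\mathbf b_j$ in the same way.

All but three points of this configuration have zero $e_1\otimes f_1$-coordinate. Keep those points, and replace the other three by
$$x_i'=(e_0+\lambda_ie_1)\otimes(f_0+\tau_if_1),\qquad i=1,2,3,$$
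with generic real $(\lambda_i,\tau_i)$. The resulting configuration $x'$ is regular, because one member of this family is. Assign distinct points of $x'$ to the pairs of the cell, giving $x_1'$ to $(s,a)$ and $x_2'$ to $(s,b)$.

Three generic points of the plane lie on a hyperbola
$$(1+\xi_1\tau)(1+\xi_2\lambda)=\kappa,\qquad\xi_1\xi_2\kappa\ne0.$$
To see this, solve the linear equations $\lambda_i\tau_i+c_1\lambda_i+c_2\tau_i+c_3=0$. Then put $\xi_j=1/c_j$ and $\kappa=1-c_3/(c_1c_2)$. These are defined and nonzero generically, since they are for three points of $(1+\tau)(1+\lambda)=2$.

Let $G$ fix every basis tensor except $e_1\otimes f_1$, and put
$$G(e_1\otimes f_1)=\xi_1\,e_1\otimes f_0+\xi_2\,e_0\otimes f_1+\kappa\,e_1\otimes f_1.$$
Then $G\in\mathbb G$. If $\alpha=(1,\lambda,\dots)$ and $\beta=(1,\tau,\dots)$, the leading $2\times2$ minor of $G(\alpha\otimes\beta)$ is
$$\lambda\tau\{\kappa-(1+\xi_1\tau)(1+\xi_2\lambda)\}.\tag{6}$$
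The images of $x_1',x_2',x_3'$ are supported on this block, and (6) vanishes for them. The other points are fixed. Hence $x=Gx'$ lies in $X^{n^*}$.

Let $\alpha'^\pi_s=\sum_{a'}\pi(a'\mid s)\alpha'_{s,a'}$. Its $e_1$-coordinate $\bar\lambda$ is a linear form in the $\lambda_i$ with a positive coefficient on $\lambda_1$. At $(\bar\lambda,\tau_2)$, the minor (6) equals $\bar\lambda\tau_2\xi_2(1+\xi_1\tau_2)(\lambda_2-\bar\lambda)$, which is generically nonzero. Thus $G(\alpha'^\pi_s\otimes\beta'_{s,b})\notin X$. Take $p_a^*(\cdot\mid s)$ positive and close to the point mass at $b$. Then
$$w_s':=G(\alpha'^\pi_s\otimes\bar\beta_s')\notin X.\tag{7}$$

**Part 4: valid models with different values.** Choose real $H,H'\in\mathbb H$ that contract both factors toward the uniform distribution. Replace $(x,x',G)$ by $(Hx,H'x',HGH'^{-1})$. All hidden laws are now positive, while (7) and the regularity of $x'$ are preserved.

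If $K_c$ is close to the matrix with uniform columns, both $K_c$ and $K_cG$ are positive and stochastic. Let $\theta$ use $(x,K_c)$ in this cell, and let $\theta'$ use $(x',K_cG)$. Let them share all other parameters. They have the same observed law.

Under $\pi$, the outcome at $s$ has law $K_cw_s'$ in $\theta'$. In $\theta$, and in each of its exchanges, it has law $K_cw_s$ with $w_s\in X$. By (7) and Lemma 4, a generic choice of $(\nu,K)$ makes $\eta^\pi(\theta')$ differ from all of these finitely many values. It also ensures Assumption 2.

Finally, $\Phi$ is a submersion at $(G,x')$, over the reals as well. Every real configuration near $x$ is therefore $\tilde G\tilde x'$ for some real $(\tilde G,\tilde x')$ near $(G,x')$. So every parameter near $\theta$ has the same observed law as some parameter near $\theta'$. By continuity, the values remain different. ∎

### A.3 Proof of Theorem 2

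Write $K=K_c$. The $x_i=\alpha_i\otimes\beta_i$ span $\mathbb R^d$, since otherwise the square of a linear form would violate Assumption 3. Thus $W$ is the column space of $K$.

**Part 1.** By Assumption 3, $\mathcal B$ consists of the forms whose associated quadratic forms vanish at every $K(\alpha\otimes\beta)$. These include the $2\times2$ minors, transported by $K$. So $B(P,P)=0$ for all $B\in\mathcal B$ if and only if $P$ is the image of a tensor of rank at most one.

Let $P=K(\alpha\otimes\beta)$ and $P'=K(\alpha'\otimes\beta')$, with all factors summing to one. By polarization, $B(P,P')=0$ for all $B$ if and only if $\alpha\otimes\beta+\alpha'\otimes\beta'$ has rank at most one. This means that $\alpha=\alpha'$ or $\beta=\beta'$.

The solutions of (3) are therefore the products sharing one factor with $x_i$ and one with $x_j$. These are $P_{ij}$ and $P_{ji}$. The same characterization gives the labeling rule of Section 3.3.

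**Part 2.** Let $K'$ be the outcome matrix of the other model. Its column space contains $W$. As in Lemma 1, $K=K'G$ and $x_i'=Gx_i$, where $G$ is mass preserving but possibly rectangular.

Each $2\times2$ minor of $G(\alpha\otimes\beta)$ vanishes at all $(\alpha_i,\beta_i)$. By Assumption 3, it vanishes identically. So $G(\alpha\otimes\beta)=f\otimes g$, and Lemma 2 leaves four cases.

If $f=f(\alpha)$ and $g=g(\beta)$, then $K'(\alpha_i'\otimes\beta_j')=P_{ij}$. If $f=f(\beta)$ and $g=g(\alpha)$, this vector equals $P_{ji}$. If $g$ is constant, it equals $P_i$. If $f$ is constant, it equals $P_j$. Substitution in (2) gives (ii). ∎

### A.4 Proof of Theorem 3

Let $X^+$ be the set of positive laws of the form (4). Let $X$ now be its Zariski closure in $E_d$. It is irreducible and contains the point masses. Let $\Gamma=\{G\in\mathbb G:GX=X\}$, with identity component $\Gamma^0$.

Write $x(\cdot,u)=\beta(u)g_u$, where $g_u$ is the product of the tables in (4). For each $u$, the vectors $g_u$ span the functions of $m$ as the tables vary. Let $Z$ be the set of confounders with a child. A *block* is the coordinate subspace of $\mathbb C^d$ on which $u_Z$ takes a given value $\zeta$.

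**Part 1: reduction to symmetries.** If $G\in\mathbb G\setminus\Gamma$, then $X\cap G^{-1}X$ has dimension at most $\dim X-1$. Consider the set of $(G,x_1,\dots,x_n)\in(\mathbb G\setminus\Gamma)\times X^n$ with all $Gx_i\in X$. Its dimension is at most
$$d(d-1)+n(\dim X-1)<n\dim X.$$
Its projection to $X^n$ is therefore not dense. Generic $x_1,\dots,x_n$ also span $\mathbb C^d$. By Lemma 1, for almost every $\theta$, every model with the same observed law is obtained by applying an element of $\Gamma$ in each cell.

**Part 2: without obstructions, $\Gamma^0$ preserves each block.** Let $Q$ belong to the Lie algebra of $\Gamma$, and let $x\in X^+$. The factorization (4), written in terms of marginals with denominators cleared, is a polynomial identity. It thus holds on $X$, and in particular along $e^{tQ}x$. Its logarithmic derivative at $t=0$ shows that $Qx/x$ lies in
$$\mathcal T_\alpha=\Big\{\psi_0(u)+\sum_{j=1}^q\psi_j(h_{F_j}):\ \sum_{m_j}\psi_j\alpha_j=0\text{ for all }j\ge1\Big\}.$$
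This linear space does not depend on $\beta$.

Split $Q$ into submatrices $Q_{uu'}$. Then
$$\frac{Qx}x(\cdot,u)=\sum_{u'}\frac{\beta(u')}{\beta(u)}\,\frac{Q_{uu'}g_{u'}}{g_u}.$$
The constant function and the ratios $\beta(u')/\beta(u)$, for $u\ne u'$, are linearly independent functions of $\beta$. Therefore
$$\sum_u1\{h_{\mathsf U}=u\}\frac{Q_{uu}g_u}{g_u}\in\mathcal T_\alpha,\qquad 1\{h_{\mathsf U}=u\}\frac{Q_{uu'}g_{u'}}{g_u}\in\mathcal T_\alpha\quad(u\ne u').\tag{8}$$

Fix $u\ne u'$ and put $\phi=Q_{uu'}g_{u'}$. A subscript $\le j$ will denote summation over $m_{j+1},\dots,m_q$. The components $\psi_j$ of an element of $\mathcal T_\alpha$ are its martingale increments under $x$. For the second function in (8), they are
$$\psi_j=1\{h_{\mathsf U}=u\}\,\frac{\phi_{\le j}/\alpha_j-\phi_{\le j-1}}{\alpha_1\cdots\alpha_{j-1}},\qquad j\ge1.\tag{9}$$
For all positive tables, (9) must depend only on $h_{F_j}$. Because of the indicator, $\psi_j\ne0$ forces $F_j\supseteq\mathsf U$.

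Suppose $Q_{uu'}\ne0$, and $u$ and $u'$ differ at some $z\in Z$. We show that $z$ is an obstruction. For a child $i$ of $z$, the rows of $\alpha_i$ used under $u$ do not enter $g_{u'}$. They can be varied with $\phi$ held fixed.

Let $v\in\{0,\dots,q\}$ be the first index for which $\phi_{\le v}$ is not identically zero as a function of the tables. Choose positive tables with $\phi_{\le v}\ne0$. Then $\phi_{\le j}\ne0$ for all $j\ge v$.

*Claim 1. If $j=v\ge1$, or if $j>v$ is a child of $z$, then $j$ covers $z$.*

In the first case $\psi_j\ne0$, because $\phi_{\le v-1}=0$. In the second, we can arrange $\psi_j\ne0$ by varying the rows of $\alpha_j$ used under $u$. Hence $F_j\supseteq\mathsf U$.

Suppose a child $i<j$ of $z$ has a vertex in $F_i\setminus F_j$. That vertex is a mediator. Take $h$ with $\psi_j(h)\ne0$, and change it at that vertex to obtain $\tilde h$. We must have $\psi_j(\tilde h)=\psi_j(h)$ for every choice of the rows of $\alpha_i$ used under $u$. These rows enter (9) only through the denominator. The points $h$ and $\tilde h$ select two different entries of them, and the ratio of these entries can be varied. This contradiction proves the claim.

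*Claim 2. If $v\ge1$, every child of $v$ is a child of $z$.*

Suppose that $j$ is a child of $v$ but not of $z$. Then $\psi_j=0$, so
$$\phi_{\le j}=\phi_{\le j-1}\alpha_j\qquad\text{under }u.$$
By continuity, this holds for all nonnegative tables.

Fix $m'$, and choose tables that make $g_{u'}$ the point mass at $m'$. This determines $\phi$, and it leaves free all rows of $\alpha_j$ with $m_v\ne m_v'$. Hence $\phi_{\le j-1}$, and so $\phi_{\le v}$, vanishes when $m_v\ne m_v'$. The sum of $\phi_{\le v}$ over $m_v$ is $\phi_{\le v-1}=0$, so $\phi_{\le v}=0$. Since $m'$ was arbitrary and $\phi$ is linear in $g_{u'}$, it follows that $\phi_{\le v}$ vanishes identically. This contradicts the choice of $v$.

The two claims give (O1) if $v=0$ and (O2) if $v\ge1$. When there is no obstruction, $Q$ therefore preserves each block, and so does $\Gamma^0$.

**Part 3: proof of (i).** Within block $\zeta$, the vector $g_u$ equals a common $g_\zeta$. The law $x$ restricts to $g_\zeta\otimes\beta_\zeta$, where $\beta_\zeta$ is indexed by the values of the childless confounders.

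Suppose $u\ne u'$ lie in this block. Then some confounder is childless, so no $F_j$ contains $\mathsf U$, and all the functions (9) vanish. Hence $Q_{uu'}g_\zeta\in\mathbb Cg_\zeta$. No $F_j$ contains a childless confounder, so the first inclusion in (8) also gives $(Q_{uu}-Q_{u'u'})g_\zeta\in\mathbb Cg_\zeta$.

A matrix with every $g_\zeta$ as an eigenvector is scalar. Indeed, the eigenvalue is continuous in the tables and takes finitely many values, and the $g_\zeta$ span. So $Q$ has the form $Q_1\otimes I+I\otimes Q_2$ on each block. Every $G\in\Gamma^0$ thus acts on block $\zeta$ as $G_{1\zeta}\otimes G_{2\zeta}$, and both factors can be scaled to preserve mass.

If two models in $\Theta$ are related by such a $G$, then $g_\zeta'=G_{1\zeta}g_\zeta$ and $\beta_\zeta'=G_{2\zeta}\beta_\zeta$ for every pair in the cell. So $G$ maps $\bigoplus_\zeta g_\zeta\otimes\bar\beta_\zeta$ to its counterpart, and the interventional kernels agree. Since $\Gamma^0$ has finitely many cosets in $\Gamma$, Part 1 gives (i).

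**Part 4: proof of (iii).** Now $X$ is preserved when any invertible mass-preserving matrix, depending on $u_{pa(j)}$, is applied to mediator $j$. The same holds for such a matrix, depending on $\zeta$, applied to the childless confounders. These maps generate a connected group, so they lie in $\Gamma^0$.

Their limits include the operators that send all the mass of block $\zeta$ to one point $h(\zeta)$ of that block. The point $h(\zeta')$ is arbitrary. Given it, $h(\zeta)$ can still take two values when $\zeta\ne\zeta'$, because some mediator has a parent at which $\zeta$ and $\zeta'$ differ.

A matrix $C$ that commutes with $\Gamma^0$ therefore satisfies
$$C_{\zeta\zeta'}\,\delta_{h(\zeta')}1^\top=\delta_{h(\zeta)}1^\top C_{\zeta\zeta'},$$
where $\delta_h$ is the point mass at $h$. This forces $C_{\zeta\zeta'}=0$ for $\zeta\ne\zeta'$, and it forces $C_{\zeta\zeta}$ to be scalar. Together with Part 2, this shows that the commutant of $\Gamma^0$ is spanned by the block projections. Any $G\in\Gamma$ normalizes $\Gamma^0$, so it permutes the blocks.

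Conditionally on a block, a law in $X^+$ is an arbitrary product. It has one factor for each mediator, and one for the childless confounders if there are any. The map $G$ sends such products to products in the image block. By Lemma 2, it acts factor by factor and matches factors of equal size. By hypothesis, it matches the confounder factor with itself. The last paragraph of Part 3 now applies to every $G\in\Gamma$, after the blocks are relabeled.

**Part 5: proof of (ii).** Let $z$ be an obstruction, and let $u$ and $u'$ differ only at $z$. Under (O1), define
$$(Qx)(m,\tilde u)=\big(1\{\tilde u=u\}-1\{\tilde u=u'\}\big)\,x(m,u').$$
Under (O2), label two levels of $v$ as $0$ and $1$. Put $\epsilon(m)=1\{m_v=1\}-1\{m_v=0\}$, and let $m^0$ be $m$ with $m_v$ set to $0$. Define
$$(Qx)(m,\tilde u)=1\{\tilde u=u\}\,\epsilon(m)\,x(m^0,u').$$
In both cases $G_t=I+tQ$ preserves mass.

We first check that $G_tx\in X^+$ for $x\in X^+$ and small $t$. Let $j_1<\dots<j_r$ be the children of $z$, and put $\Pi_i=\beta\,\alpha_{j_1}\cdots\alpha_{j_i}$. The other factors of (4) do not involve $z$, nor $v$ under (O2). They therefore factor out of $Qx$.

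Let $i_0=0$ under (O1), and let $j_{i_0}=v$ under (O2). Put $\Pi_i'=\Pi_i+tQ\Pi_i$ for $i\ge i_0$, and $\Pi_i'=\Pi_i$ for $i<i_0$. Summing $\Pi_i'$ over $m_{j_i}$ gives $\Pi_{i-1}'$. For $i\ge\max(i_0,1)$, the mediator $j_i$ covers $z$, so $\Pi_i'$ depends only on $h_{F_{j_i}}$. Hence $\beta'=\Pi_0'$ and $\alpha_{j_i}'=\Pi_i'/\Pi_{i-1}'$ are valid factors for $G_tx$.

Apply $G_t$ to the hidden law of every pair, and replace each $K_c$ by $K_cG_t^{-1}$. This gives a smooth curve $\theta_t$ in $\Theta$ with constant observed law. Under $\pi$, the outcome at $s$ has law $K_cw_s(t)$, where $w_s(t)$ is $G_t^{-1}$ applied to the interventional hidden law of $\theta_t$. Suppressing $s$ on the right, differentiation gives
$$\dot w_s(0)(\cdot,u)=\sum_a\pi(a\mid s)\Big\{\bar\beta(u)\frac{\beta_a(u')}{\beta_a(u)}-\bar\beta(u')\Big\}\rho_a.$$
Here $\rho_a=g_{a,u'}-g_{a,u}$ under (O1), and $\rho_a(m)=\epsilon(m)g_{a,u'}(m^0)$ under (O2).

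Take $a$ with $\pi(a\mid s)>0$. Since $|\mathcal A|\ge2$, the term in braces can be made nonzero. The vector $\rho_a$ is a nonconstant function of the tables of action $a$ alone. So $\dot w_s(0)\ne0$ for some parameters.

By Lemma 4, $\frac d{dt}\eta^\pi(\theta_t)|_{t=0}$ is a rational function of $\theta$ that is not identically zero. It is nonzero almost everywhere. Wherever it is nonzero, $\mathcal I(\theta)$ contains an interval. ∎

### A.5 Proofs of Theorems 4 and 5

**Part 1: the model is smooth near the truth.** In each cell, select $k$ of the $\alpha_i$ and $\ell$ of the $\beta_i$ that form bases at $\theta_0$. Let $\mathcal L$ be the affine space of real parameters in which these vectors equal their true values.

Suppose the selected vectors form bases at $\theta$. Then a unique transformation of the kind in Section 3.1, with invertible $G_1$ and $G_2$ in each cell, moves $\theta$ to a point $\bar\theta\in\mathcal L$. The map $\theta\mapsto\bar\theta$ is a smooth submersion, and it preserves $\vartheta$ and $\eta^\pi$.

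The restriction of $\vartheta$ to $\mathcal L$ is an immersion at $\theta_0$. Indeed, a vector in its kernel has $\dot\nu=0$, $\dot p_a^*=0$, and $\dot K_cx_i+K_c\dot x_i=0$ for all $i$. Since the $x_i$ span, $\dot K_c=K_cQ$ with $1^\top Q=0$ and $Qx_i=-\dot x_i$. Regularity gives $Q=Q_1\otimes I+I\otimes Q_2\in\mathfrak h$. Thus $\dot\alpha_i=-Q_1\alpha_i$ and $\dot\beta_i=-Q_2\beta_i$. These vanish on the selected bases, so $Q=0$.

Now let $\theta_r\in\bar\Theta$ satisfy $\vartheta(\theta_r)\to\vartheta_0:=\vartheta(\theta_0)$. By Part 2 of Appendix A.2, every limit point of $\theta_r$ is obtained from $\theta_0$ by elements of $\mathbb H$. Compactness gives $\bar\theta_r\to\theta_0$. Near $\vartheta_0$, the set $\vartheta(\bar\Theta)$ is therefore an embedded manifold, parametrized by a neighborhood of $\theta_0$ in $\mathcal L$. The value is a smooth function on it.

**Part 2: limit distributions.** The error in each block of $\widehat\vartheta$ is a sum of martingale differences divided by a count, and these sums are uncorrelated across blocks. The central limit theorem over trajectories gives $\sqrt N(\widehat\vartheta-\vartheta_0)\to_d\mathcal N(0,\Sigma)$. The matrix $\Sigma$ has diagonal blocks $\{\mathrm{diag}(p)-pp^\top\}/e$, where $e>0$ is the expected number of draws per trajectory. Also $\widehat\Omega\to_p\Omega$, which has blocks $e\,\mathrm{diag}(p)^{-1}$.

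Since $\chi^2(\widehat\theta)\le\chi^2(\theta_0)=O_p(1)$, we have $\vartheta(\widehat\theta)-\vartheta_0=O_p(N^{-1/2})$. By Part 1, the normalized estimator $\tilde\theta\in\mathcal L$ is within $O_p(N^{-1/2})$ of $\theta_0$. With probability tending to one, it is an interior minimizer. Let $\bar J$ be the Jacobian of $\vartheta$ on $\mathcal L$ at $\theta_0$. The first-order condition gives
$$\sqrt N(\tilde\theta-\theta_0)=(\bar J^\top\Omega\bar J)^{-1}\bar J^\top\Omega\,\sqrt N(\widehat\vartheta-\vartheta_0)+o_p(1).$$

The columns of $\bar J$ sum to zero in each block, so $\Sigma\Omega\bar J=\bar J$. The limiting covariance is thus $(\bar J^\top\Omega\bar J)^{-1}$, the inverse Fisher information of one trajectory. The delta method gives asymptotic normality of $\widehat\eta$, with variance equal to the Cramér–Rao bound of this regular parametric model.

Let $L$ be the Jacobian of $\theta\mapsto\bar\theta$ at $\widehat\theta$. It has full row rank, so $L(L^\top AL)^+L^\top=A^{-1}$ for every positive definite $A$. By the chain rule, $\widehat\sigma^2$ equals the plug-in variance computed on $\mathcal L$ at $\tilde\theta$. It is therefore consistent.

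To first order, the residual $\widehat\vartheta-\vartheta(\widehat\theta)$ is the $\Omega$-orthogonal projection of $\widehat\vartheta-\vartheta_0$ off the columns of $\bar J$. So $\chi^2(\widehat\theta)$ is asymptotically chi-squared, with degrees of freedom equal to the codimension of the model. Cell $c$ contributes
$$n_c(|\mathcal Y|-1)-\{d(|\mathcal Y|-1)+n_c(k+\ell-2)-\dim\mathbb H\},$$
which is the stated summand by (5). This proves Theorem 4.

**Part 3: the intervals.** The coverage of the Wald interval follows from Theorem 4 and Slutsky's lemma.

Each coordinate of $\widehat\mu$ is an average of $N$ independent variables in $[0,1]$. By Hoeffding's inequality and a union bound, $\theta_0$ satisfies the constraint defining the projection interval with probability at least $1-\delta$.

Finally, every $\theta$ satisfying that constraint has $\mu(\theta)-\mu(\theta_0)=O_p(N^{-1/2})$, uniformly in $\theta$. Under the conditions of Theorem 4, $\vartheta$ is a smooth function of $\mu$ near $\mu(\theta_0)$. By Part 1, the value is a Lipschitz function of $\vartheta$ on the model near $\vartheta_0$. The interval therefore has length $O_p(N^{-1/2})$. ∎
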